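# Minimax estimation of isolated jumps of a distribution under measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the jump, at a known point, of the distribution of $Y$ from a random sample of $Y+Z$, where $Z$ is an independent error with a known law. Apart from having no other mass within distance $r$ of the point, the distribution of $Y$ is unrestricted. First, for normal errors with variance $s^2$, the minimax mean absolute error is asymptotic to $2\exp(-r\sqrt{\log n}/s)$. Second, if the characteristic function of $Z$ has no zeros and decays at exponential rate $\sigma$, and its derivative decays at least at that rate, the minimax error is $n^{-\gamma+o(1)}$ with $\gamma=\pi^{-1}\arccos(1/\cosh(\pi r/2\sigma))$. Third, among errors whose characteristic function is square integrable, has no zeros and has a bounded logarithmic derivative, the rate $n^{-1/2}$ is attainable if and only if a logarithmic integral converges. Sufficiency holds more generally and covers stable errors of index below one. We also treat sums of uniform errors, jumps that are not isolated, and the optimal recovery of an isolated jump from a characteristic function known on a bounded interval.

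**Key words and phrases.** Deconvolution; distribution function jumps; inversion theorems; minimax risk; proportion of null effects.

**MSC 2020:** Primary 62G05, 62C20; secondary 60E10.

## 1 Introduction

A long-standing problem in statistics is to learn the distribution $F$ of a variable $Y$ from a random sample $\{X_i\}_{i=1}^n$ of $X=Y+Z$, where $Z$ is independent of $Y$ and has a known characteristic function $\Phi$. When the error is supersmooth, so that $|\Phi(t)|$ behaves like $\exp(-\tau|t|^\alpha)$, the optimal rates over classes of finite smoothness are powers of $1/\log n$ for every $\alpha>0$ (Carroll and Hall, 1988; Fan, 1991). Logarithmic rates also arise for the weight of an atom mixed with a smooth density (van Es et al., 2008; Cai and Jin, 2010; Gugushvili et al., 2011). This weight is the share of non-consumers in a noisy expenditure survey, or the proportion of null effects among a collection of $z$-statistics.

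Mynbaev et al. (2022) showed that, without measurement error, kernel estimators of a jump can be analyzed with no global restriction on $F$. They singled out isolated points of the support, at which a suitable estimator is exactly unbiased. Mynbaev et al. (2026) carry their approach over to errors with a nowhere vanishing $\Phi$, and obtain consistency and upper bounds on the mean squared error. This raises the question of how well the jump of an otherwise unrestricted distribution can be estimated.

We answer the question for isolated jumps under the main families of error laws. The answer does not follow the usual division into ordinary smooth and supersmooth errors. Symmetric stable errors are all supersmooth, yet they give the parametric rate for $\alpha<1$, a power of $n$ that depends on the isolation distance for $\alpha=1$, and a rate slower than every power for $\alpha>1$. Triangular errors are ordinary smooth, yet they can force the rate $n^{-1/4}$. For normal errors we obtain the minimax risk with its exact constant.

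The closest earlier work known to us is Carpentier and Verzelen (2019), on the number of nonzero means in a Gaussian sequence. Their bounds point to an error of the form $\exp(-cr\sqrt{\log n})$ but do not determine $c$. Several of our tools are borrowed. The pairing of linear estimators with two-point lower bounds follows Donoho and Liu (1991), and best uniform approximation was used for other functionals by Cai and Low (2011) and Wu and Yang (2019). The kernel in Lemma 3 is the limiting Dolph–Chebyshev window of van der Maas (1954). Polyanskiy et al. (2017) obtained polynomial minimax exponents from complex analysis in a discrete model.

Section 2 deals with isolated jumps and Section 3 with jumps that need not be isolated. Section 4 contains the inversion theorem, Section 5 concludes, and the proofs are collected in the appendix.

By translation we place the jump at $0$ and write
$$p=p(F)=P(Y=0),\qquad \delta_F(r)=P(0<|Y|<r),\qquad \mathcal D_r=\{F:\delta_F(r)=0\}.$$
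For fixed $r>0$ the minimax risk is
$$R_n(r)=\inf_{\hat p}\sup_{F\in\mathcal D_r}E|\hat p-p(F)|,$$
where the infimum is over all estimators based on $X_1,\dots,X_n$. We identify distributions with measures, put $(\mathcal F\mu)(t)=\int e^{ity}d\mu(y)$, and use the same symbol for transforms of functions. The unit mass at $y$ is $\epsilon_y$ and $\|\mu\|$ is total variation. We also let
$$b(u)=\Big(\frac{\sin(u/2)}{u/2}\Big)^2,\qquad \|v\|_H^2=\int\big(|v|^2+|v'|^2\big).$$
Note that $0\le b\le b(0)=1$ and that $\mathcal Fb$ vanishes outside $[-1,1]$. The positive constants $c$ and $C$ never depend on $n$ or $F$.

## 2 Estimation of isolated jumps

Suppose that $\Phi\ne0$ almost everywhere. Let $W$ be real, continuous and integrable, with
$$N(W)=\frac1{2\pi}\int\frac{|(\mathcal FW)(t)|}{|\Phi(t)|}\,dt<\infty .$$
We use the estimators
$$\hat p_W=\frac1n\sum_{i=1}^n g_W(X_i),\qquad g_W(x)=\frac1{2\pi}\int e^{-itx}\frac{(\mathcal FW)(t)}{\Phi(-t)}\,dt. \tag{1}$$
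Rescalings of one fixed $W$ give the estimators of Mynbaev et al. (2026). Here the shape of $W$ will also change with $n$.

**Lemma 1.** *The function $g_W$ is real, $|g_W|\le N(W)$, and $E(\hat p_W)=\int W\,dF$ for every $F$. If $Z$ has a bounded density, then $nV(\hat p_W)\le C\int|\mathcal FW/\Phi|^2$, where $C$ does not depend on $W$.*

For the lower bounds, suppose that $Z$ has a density $f$. For a signed measure $\mu$ and a distribution $G$, put
$$\chi^2(\mu,G)=\int\frac{(\mu*f)^2}{G*f},$$
with $0/0=0$. Call a real signed measure $\mu$ *admissible* if $\mu(\mathbb R)=0$, $\|\mu\|\le2$, and $\mu$ is carried by $\{0\}\cup\{|y|\ge r\}$. Let $G_r$ have density $r/(2y^2)$ on $|y|\ge r$.

**Lemma 2.** *Let $\eta\in(0,1)$.*

*(i) If two distributions satisfy $F_1,F_2\ge\eta G$ as measures, then every estimator satisfies*
$$\max_{j}E_{F_j}|\hat p-p(F_j)|\ge\tfrac12|p(F_1)-p(F_2)|\Big(1-\sqrt{n\chi^2(F_1-F_2,G)/\eta}\Big).$$

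*(ii) If $\mu$ is admissible and $G\in\mathcal D_r$, then*
$$R_n(r)\ge\tfrac12(1-\eta)\,|\mu(\{0\})|\Big(1-\sqrt{n\chi^2(\mu,G)/\eta}\Big).$$

*(iii) If $Z$ has unbounded support, then $\chi^2(\mu,G_r)\le C\|\Phi\,\mathcal F\mu\|_H^2$.*

We will use the classical fact that
$$\int\frac{\log|(\mathcal F\nu)(t)|}{1+t^2}\,dt>-\infty \tag{2}$$
for every nonzero finite measure $\nu$ with compact support (Koosis, 1988, Chapter III). In particular, part (iii) applies whenever
$$\Lambda=\int\frac{\log(1/|\Phi(t)|)}{1+t^2}\,dt$$
is infinite.

### 2.1 Normal and other very smooth errors

Define
$$K_{r,T}(z)=\cosh\big(T\sqrt{r^2-z^2}\big),\qquad \Delta_r(T)=\frac1{1+\cosh rT}.$$

**Lemma 3.** *(i) For $r\ge0$ and $T>0$, $K_{r,T}$ is entire and $|K_{r,T}(x+iy)|\le\exp(T\sqrt{r^2+y^2})$. For real $x$, its values lie in $[1,\cosh rT]$ if $|x|\le r$ and in $[-1,1]$ if $|x|\ge r$.*

*(ii) For $r,T>0$ there is an admissible $\mu_T$ with $\|\mu_T\|=2$, $\mu_T(\{0\})=2\Delta_r(T)$ and $\mathcal F\mu_T=0$ on $[-T,T]$.*

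**Assumption 1.** *$\Phi$ has no real zeros and is continuously differentiable for large $|t|$. For some $\tau>0$ and $\alpha>1$, as $|t|\to\infty$,*
$$|\Phi(t)|=\exp\{-\tau|t|^\alpha+o(|t|^{\alpha-1})\},\qquad |\Phi'(t)|\le\exp\{-\tau|t|^\alpha+o(|t|^{\alpha-1})\}.$$

The assumption holds for normal errors, for the sum of independent normal and Laplace errors, and for stable errors of index above one. Put
$$T_n=\Big(\frac{\log n}{2\tau}\Big)^{1/\alpha}. \tag{3}$$

**Theorem 1.** *Suppose that Assumption 1 holds and let $r>0$. Then $\log R_n(r)\sim-rT_n$. If $\alpha>3/2$, then*
$$R_n(r)=(2+o(1))\,e^{-rT_n}.$$
*In particular, $R_n(r)\sim2\exp(-r\sqrt{\log n}/s)$ for $N(0,s^2)$ errors.*

The upper bound comes from the estimator $\hat p_W-\Delta_r(T)$, where
$$W(y)=W_{r,T,\eta}(y)=\Delta_r(T)\,\big(1+K_{r,T}(y)\big)\,b(\eta y), \tag{4}$$
$\eta$ is small and $T$ is slightly below $T_n$. By Lemma 3(i), for every $F$,
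$$p\le\int W_{r,T,\eta}\,dF\le p+\delta_F(r)+2\Delta_r(T). \tag{5}$$

**Remark 1.** Let $W$ be a fixed kernel with $W(0)=1$ and compactly supported transform. The largest bias of $W(T\cdot)$ over $\mathcal D_r$ is $\sup_{|u|\ge rT}|W(u)|$. By (2), this is not $O(e^{-cT})$ for any $c>0$. This is why the shape of the kernel in (4) depends on $T$.

### 2.2 Errors with exponentially decaying characteristic functions

For $\sigma>0$ let
$$\gamma(r,\sigma)=\frac1\pi\arccos\frac1{\cosh(\pi r/2\sigma)}\in\Big(0,\frac12\Big).$$

**Theorem 2.** *Let $r,\sigma>0$ and $\gamma=\gamma(r,\sigma)$.*

*(i) If $Z$ has a bounded density and $|\Phi(t)|\ge ce^{-\sigma|t|}$ for all $t$, then $R_n(r)\le Cn^{-\gamma}$.*

*(ii) If $\Phi$ is locally absolutely continuous and $|\Phi(t)|+|\Phi'(t)|\le Ce^{-\sigma|t|}$ almost everywhere, then $R_n(r)\ge cn^{-\gamma}$ for large $n$.*

*(iii) Suppose that $\Phi$ is locally absolutely continuous with no real zeros, that $|t|^{-1}\log|\Phi(t)|\to-\sigma$, and that $e^{s|t|}\Phi'(t)$ is essentially bounded for every $s<\sigma$. Then $R_n(r)=n^{-\gamma+o(1)}$.*

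Parts (i) and (ii) give $R_n(r)\asymp n^{-\gamma}$ for Cauchy errors with scale $\sigma$. For example, $\gamma\approx0.37$ when $r=\sigma$. Part (iii) covers standard logistic errors ($\sigma=\pi$), Student errors with $\nu\ge1$ degrees of freedom ($\sigma=\sqrt\nu$), and logarithms of chi-square variables ($\sigma=\pi/2$).

**Remark 2.** Remove the two real rays $|x|\ge r$ from the strip $|\operatorname{Im}z|<\sigma$. Then $2\gamma$ is the harmonic measure, seen from the jump, of the two edges of the strip. Indeed, for the function $H$ in the proof, $(2/\pi)\operatorname{Re}H$ is bounded and harmonic in this domain, equals $1$ on the edges and vanishes on the rays.

### 2.3 The parametric rate

We now ask when exact unbiasedness and $\sqrt n$-asymptotic normality at an isolated point survive measurement error.

**Assumption 2.** *$\Phi$ is square integrable, locally absolutely continuous and has no real zeros, and $\Phi'/\Phi$ is essentially bounded.*

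**Theorem 3.** *(i) Suppose that $\Phi$ has no real zeros, $\log|\Phi|$ is uniformly continuous and $\Lambda<\infty$. Then for every $r>0$ there is a $W$, not depending on $n$, such that $N(W)<\infty$ and $|E(\hat p_W)-p|\le\delta_F(r)$ for all $F$. On $\mathcal D_r$ this estimator is unbiased and*
$$\sqrt n(\hat p_W-p)\xrightarrow{d}N\big(0,V(g_W(X))\big).$$
*Moreover, $R_n(r)\asymp n^{-1/2}$.*

*(ii) If Assumption 2 holds and $\Lambda=\infty$, then $\sqrt n\,R_n(r)\to\infty$ for every $r>0$.*

*Hence, under Assumption 2, the parametric rate is attainable if and only if $\Lambda<\infty$.*

Part (i) applies to Laplace and gamma errors. It also applies to stable errors of index below one, although these are supersmooth.

### 2.4 Characteristic functions with zeros

The absence of zeros cannot simply be dropped from Theorem 3(i). The errors in the next theorem have $\Lambda<\infty$ by (2).

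**Theorem 4.** *Let $Z$ be the sum of $m\ge1$ independent variables uniform on $[-1/2,1/2]$. Suppose that $2r$ is not an integer and put $k=\min\{\lceil2r\rceil,m\}$. Then $R_n(r)\asymp n^{-k/(2m)}$.*

## 3 Estimation of jumps that need not be isolated

The estimators in Section 2 use $r$. For normal and similar errors, not knowing $r$ costs a factor arbitrarily close to two at most, and the resulting bound holds for every distribution. The construction uses one-sided bounds, in the spirit of Donoho (1988).

**Theorem 5.** *Suppose that Assumption 1 holds with $\alpha>3/2$, and fix $r_0,\varepsilon>0$. There are estimators $\tilde p$ and an $n_0$ such that, for all $n\ge n_0$ and every distribution $F$,*
$$E|\tilde p-p|\le\inf_{0<r\le r_0}\big\{\delta_F(r)+(4+\varepsilon)e^{-rT_n}\big\}.$$
*In addition, $\inf_FP(\tilde p\ge p)\to1$.*

Since $\delta_F(r)\to0$ as $r\to0$, the estimator is consistent at every $F$.

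To measure the value of isolation, we next let the jump be surrounded by a bounded density. Let $\mathcal D_{r,M}$ consist of all $F$ whose restriction to $0<|y|<r$ has a density bounded by $M$, and let $R_n(r,M)$ be the minimax risk over this class. Put
$$\ell=\inf\Big\{\int|U|:\ U\text{ real, continuous and integrable},\ U(0)=1,\ \mathcal FU=0\text{ outside }[-1,1]\Big\}.$$
This extremal problem was studied by Hörmander and Bernhardsson (1993), whose computation gives $\ell\approx5.81$.

**Theorem 6.** *Suppose that $Z$ has unbounded support, and that $\Phi$ has no real zeros and is continuously differentiable for large $|t|$. Suppose also that, for some $\tau,\alpha>0$,*
$$|\Phi(t)|=e^{-(\tau+o(1))|t|^\alpha},\qquad|\Phi'(t)|\le e^{-(\tau+o(1))|t|^\alpha}.$$
*Then $R_n(r,M)\sim\ell M/(2T_n)$ for all $r,M>0$, with $T_n$ as in (3).*

Thus, for stable errors of index below one, allowing a small density next to the jump changes the rate from $n^{-1/2}$ to a power of $1/\log n$.

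## 4 An inversion theorem

Theorem 8(ii) of Mynbaev et al. (2022) recovers an isolated jump exactly, using $\psi=\mathcal FF$ on the whole line. Lemma 3 shows what is possible when $\psi$ is known only on $[-T,T]$. Below, $I_j$ is the modified Bessel function of the first kind of order $j$.

**Theorem 7.** *Let $r,T>0$ and*
$$P_T=\Delta_r(T)\left\{\operatorname{Re}\psi(T)+rT\int_0^T\frac{I_1\big(r\sqrt{T^2-t^2}\big)}{\sqrt{T^2-t^2}}\operatorname{Re}\psi(t)\,dt\right\}.$$
*Then $|P_T-p|\le\Delta_r(T)+\delta_F(r)$ for every $F$. No rule, linear or not, that uses only the values of $\psi$ on $[-T,T]$ has maximal error smaller than $\Delta_r(T)$ on $\mathcal D_r$.*

## 5 Conclusion

For the error laws considered here, an isolated jump can be estimated much more accurately than the usual supersmooth deconvolution rates suggest, with no condition on the rest of the distribution. Our results take the error law and the location of the jump as known. We have not found the exact constants in Theorems 2–4, or in Theorem 1 for $\alpha\le3/2$. Adaptation to $r$ outside the setting of Theorem 5 also remains open.

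## Appendix

**Lemma 1.** *Proof.* The ratio in (1) takes conjugate values at $t$ and $-t$, so $g_W$ is real. The bound on $|g_W|$ is immediate. Fubini's theorem and Fourier inversion give $E\,g_W(y+Z)=W(y)$, and hence the mean. If $Z$ has a density bounded by $B$, so does $X$. Then $E\,g_W^2(X)\le B\int g_W^2$, and Plancherel's identity gives the last claim. □

**Lemma 2.** *Proof.* (i) The densities $f_j=F_j*f$ are at least $\eta\,G*f$. Therefore
$$h^2\equiv\int(\sqrt{f_1}-\sqrt{f_2})^2\le\chi^2(F_1-F_2,G)/\eta .$$
The total variation distance $d$ between the laws of the two samples is at most $\sqrt n\,h$. The sum of the two risks is at least $|p(F_1)-p(F_2)|(1-d)$.

(ii) Let $\mu=\mu_1-\mu_2$ be the Jordan decomposition, and apply (i) to
$$F_j=(1-\eta)\mu_j+\big(1-(1-\eta)\|\mu\|/2\big)G\in\mathcal D_r.$$

(iii) There are two bounded sets, more than $2r$ apart, in each of which $Z$ falls with positive probability. Every $x$ is at distance at least $r$ from one of them. Hence $(G_r*f)(x)\ge c/(1+x^2)$. By Plancherel's identity, $2\pi\int(1+x^2)(\mu*f)^2dx=\|\Phi\mathcal F\mu\|_H^2$. □

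**Lemma 3.** *Proof.* (i) The function is entire because $\cosh$ is even. For $w=r^2-(x+iy)^2$ we have
$$2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w\le2(r^2+y^2),$$
which gives the bound. For real $|x|\ge r$, $K_{r,T}(x)=\cos(T\sqrt{x^2-r^2})$. The case $|x|\le r$ is clear.

(ii) Let $Q(z)=-\sqrt{z^2-r^2}\,\sin(T\sqrt{z^2-r^2})$. This function is entire and $Q(0)=r\sinh rT$. Its zeros are simple and lie at $\pm y_k$, where $y_k=(r^2+k^2\pi^2/T^2)^{1/2}$, $k\ge0$. At $z=\pm y_k$,
$$zQ'(z)=-(-1)^kTy_k^2/\theta_k,\qquad \theta_0=\tfrac12,\quad\theta_k=1\ \ (k\ge1).$$
On the boundary of the square centered at $0$ with half-side $(j+\frac12)\pi/T$, for large integers $j$, we have $|Q(z)|\ge c|z|e^{T|\operatorname{Im}z|}$. For $|t|\le T$ the integral of $e^{itz}/(zQ(z))$ over this boundary therefore tends to zero. By the residue theorem, the transform of
$$\mu^0=\epsilon_0-r\sinh(rT)\sum_{k\ge0}\frac{(-1)^k\theta_k}{Ty_k^2}(\epsilon_{y_k}+\epsilon_{-y_k})$$
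vanishes on $[-T,T]$. Since
$$\sum_{k\ge0}\frac{2\theta_k}{Ty_k^2}=\sum_{k\in\mathbb Z}\frac{T}{r^2T^2+k^2\pi^2}=\frac{\coth rT}{r},$$
we have $\|\mu^0\|=1+\cosh rT$. Take $\mu_T=2\Delta_r(T)\mu^0$. □

**Theorem 1.** *Proof.* Fix $\eta\in(0,1)$, and note that $e^{\tau T_n^\alpha}=\sqrt n$.

*Lower bound.* Let $T=T_n+2\eta$ and $d\mu(y)=b(\eta y)\,d\mu_T(y)$. Then $\mathcal F\mu$ vanishes for $|t|\le T_n+\eta$. Thus $\mu$ is admissible, with $\mu(\{0\})=2\Delta_r(T)$. Also $|\mathcal F\mu|\le2$ and $|(\mathcal F\mu)'|\le4/\eta$, because $|y|b(\eta y)\le2/\eta$.

By Assumption 1, $|\Phi(t)|+|\Phi'(t)|\le\exp\{-\tau(|t|-\eta/2)^\alpha\}$ for large $|t|$. Since $\Lambda=\infty$, Lemma 2(iii) gives
$$\chi^2(\mu,G_r)\le C\int_{T_n+\eta/2}^\infty e^{-2\tau u^\alpha}du=o(1/n).$$
By Lemma 2(ii), $R_n(r)\ge(1-\eta-o(1))\Delta_r(T_n+2\eta)$. Since $\Delta_r(T)\sim2e^{-rT}$ and $\eta$ is arbitrary, $\liminf e^{rT_n}R_n(r)\ge2$.

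*Upper bound.* Let $W$ be given by (4), with $T$ to be chosen, and put $S=T+\eta$. By Plancherel's identity, $\int|b(\eta(x+iy))|dx\le(2\pi/\eta)e^{\eta|y|}$. Shifting the line of integration and using Lemma 3(i), we obtain
$$|(\mathcal FW)(t)|\le\frac{4\pi}\eta\Delta_r(T)\inf_{y\ge0}\exp\big\{S\sqrt{r^2+y^2}-|t|y\big\}.$$
The infimum is $0$ for $|t|>S$ and $\exp(r\sqrt{S^2-t^2})$ for $|t|\le S$. In the latter case, with $d=S-|t|$,
$$r\sqrt{S^2-t^2}+\tau|t|^\alpha\le r\sqrt{2Sd}+\tau S^\alpha-\tau dS^{\alpha-1}\le\tau S^\alpha+\frac{r^2S^{2-\alpha}}{2\tau}.$$
Since $\Phi$ has no zeros, $1/|\Phi(t)|\le\exp\{\tau|t|^\alpha+o(S^{\alpha-1})\}$ uniformly on $|t|\le S$. Hence
$$N(W)\le\Delta_r(T)\exp\Big\{\tau S^\alpha+\frac{r^2S^{2-\alpha}}{2\tau}+o(S^{\alpha-1})\Big\}, \tag{6}$$
where the remainder does not depend on $r$. By (5) and Lemma 1, the risk of $\hat p_W-\Delta_r(T)$ on $\mathcal D_r$ is at most $\Delta_r(T)+N(W)/\sqrt n$.

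For any $\alpha>1$, take $S=(1-\eta)T_n$. Then (6) gives $N(W)/\sqrt n=o(\Delta_r(T))$. Together with the lower bound, this proves $\log R_n(r)\sim-rT_n$.

For $\alpha>3/2$, take $S=T_n-\eta$, so that $T=T_n-2\eta$. Now $S^{2-\alpha}=o(T_n^{\alpha-1})$ and $S^\alpha\le T_n^\alpha-\eta T_n^{\alpha-1}$. For large $n$, uniformly over $r$ in a bounded subset of $[0,\infty)$,
$$N(W)/\sqrt n\le\Delta_r(T)\exp(-\tau\eta T_n^{\alpha-1}/2). \tag{7}$$
Thus $\limsup e^{rT_n}R_n(r)\le2e^{2r\eta}$, and we let $\eta\to0$. □

**Theorem 2.** *Proof.* Put
$$a=\frac\pi{2\sigma},\qquad\lambda=\frac{\log n}\pi,\qquad\zeta(z)=\frac{\cosh az}{\cosh ar},\qquad H(z)=\arccos\zeta(z).$$
We use the principal branch of $\arccos$. It is analytic off $(-\infty,-1]\cup[1,\infty)$, and its real part lies in $(0,\pi)$. Its limits at $\zeta>1$ from above and below are $-i\operatorname{arccosh}\zeta$ and $i\operatorname{arccosh}\zeta$.

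In the strip $|\operatorname{Im}z|<2\sigma$, $\zeta(z)$ is real only on the two axes. It never lies in $(-\infty,-1]$, and it lies in $[1,\infty)$ only on the real rays $|x|\ge r$. Hence $H$ is analytic in this strip off the rays. We have $\operatorname{Re}\zeta\ge0$ for $|\operatorname{Im}z|\le\sigma$, with equality when $|\operatorname{Im}z|=\sigma$. Therefore
$$\operatorname{Re}H\le\frac\pi2\ \text{ for }|\operatorname{Im}z|\le\sigma,\qquad\operatorname{Re}H(x\pm i\sigma)=\frac\pi2. \tag{8}$$
Finally, $e^{\lambda\pi/2}=\sqrt n$ and $e^{\lambda H(0)}=n^\gamma$. For real $|x|\ge r$ write $A(x)=\operatorname{arccosh}\zeta(x)$.

(i) The function $\cosh(\lambda H)$ has the same limit $\cos(\lambda A(x))$ on both sides of each ray. By Morera's theorem it extends to a bounded analytic function on $|\operatorname{Im}z|<2\sigma$. Let
$$W(z)=e^{-z^2}\,\frac{\cosh(\lambda H(z))}{\cosh(\lambda H(0))}.$$
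This function is real on the real line. A contour shift gives $(\mathcal FW)(t)=O(e^{-3\sigma|t|/2})$ for each $n$, so $N(W)<\infty$. Since $W(0)=1$ and $|W(x)|\le2n^{-\gamma}$ for real $|x|\ge r$, the bias of $\hat p_W$ on $\mathcal D_r$ is at most $2n^{-\gamma}$.

By (8), $|W(x\pm i\sigma)|\le Cn^{1/2-\gamma}e^{-x^2}$. Plancherel's identity on these two lines gives
$$\int|(\mathcal FW)(t)|^2e^{2\sigma|t|}dt\le Cn^{1-2\gamma}.$$
By Lemma 1, $V(\hat p_W)\le Cn^{-2\gamma}$.

(ii) Let $J(z)=z^{-1}\exp(-\lambda H(z)-z^2)$. Its residue at $0$ is $n^{-\gamma}$, and for $|x|>r$,
$$J(x+i0)-J(x-i0)=2i\sin(\lambda A(x))\,e^{-x^2}/|x|.$$
Define the real measure
$$\nu=n^{-\gamma}\epsilon_0-1_{\{|x|\ge r\}}\frac{\sin(\lambda A(x))\,e^{-x^2}}{\pi|x|}\,dx,$$
which satisfies $\|\nu\|\le C$. Apply the residue theorem to $e^{itz}J(z)$ on the strip $|\operatorname{Im}z|<\sigma$ with the rays removed. The ends of the strip contribute nothing because of the factor $e^{-z^2}$, and $J$ is bounded near $\pm r$. We obtain
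$$(\mathcal F\nu)(t)=e^{\sigma t}(\mathcal FJ_-)(t)-e^{-\sigma t}(\mathcal FJ_+)(t),\qquad J_\pm(x)=\frac{J(x\pm i\sigma)}{2\pi i}.$$
By (8), $|J_\pm(x)|\le Cn^{-1/2}e^{-x^2}$. Hence $|\nu(\mathbb R)|$ and $\|\mathcal FJ_\pm\|_H$ are at most $Cn^{-1/2}$. The functions $e^{\pm\sigma t}\Phi(t)$ and their derivatives are bounded, so $\|\Phi\mathcal F\nu\|_H\le Cn^{-1/2}$.

Let $\mu=\kappa(\nu-\nu(\mathbb R)\epsilon_0)$. Note that $\|\Phi\|_H<\infty$ and $\Lambda=\infty$. For a small constant $\kappa>0$, $\mu$ is admissible and, by Lemma 2(iii), $n\chi^2(\mu,G_r)\le1/8$. Since $\gamma<1/2$, $\mu(\{0\})\sim\kappa n^{-\gamma}$. Lemma 2(ii) with $\eta=1/2$ gives the claim.

(iii) Here $\Phi$ is integrable, so $Z$ has a bounded density. Apply (i) with $\sigma+\eta$ and (ii) with $\sigma-\eta$, and use the continuity of $\gamma(r,\cdot)$. □

**Theorem 3.** *Proof.* (i) We use the multiplier theorem of Beurling and Malliavin (1962) in the following form (Mashreghi et al., 2006). If $\omega\ge0$ is Lipschitz and $\int\omega(t)(1+t^2)^{-1}dt<\infty$, then for every $\rho>0$ there is a nonzero $w\in L_2$, vanishing outside $[-\rho,\rho]$, with $|\mathcal Fw|\le e^{-\omega}$.

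A uniformly continuous function differs from a Lipschitz function by a bounded one. We can therefore take $\rho=r/2$ and obtain $|(\mathcal Fw)(t)|\le|\Phi(t)|/(1+t^2)$. Put
$$W(y)=\operatorname{Re}\int w(y+u)\overline{w(u)}\,du\Big/\int|w|^2 .$$
Then $W$ is continuous, $|W|\le W(0)=1$, and $W(y)=0$ for $|y|\ge r$. Also $|\mathcal FW|\le C|\Phi|^2/(1+t^2)^2$, so $N(W)<\infty$. Lemma 1 and the central limit theorem give the claims about $\hat p_W$.

The bound $R_n(r)\ge cn^{-1/2}$ holds for every error law. Indeed, $\mathcal D_r$ contains all distributions on $\{0,r\}$, and adding independent noise cannot reduce the minimax risk for a binomial proportion.

(ii) By Assumption 2, $\|\Phi\|_H<\infty$. Thus $Z$ has a density $f$ in $\mathcal H=L_2((1+x^2)dx)$. We claim that the ratio $|\mu(\{0\})|/\|\Phi\mathcal F\mu\|_H$ is unbounded over nonzero admissible measures with finite support.

Suppose that it is bounded. Then $\mu*f\mapsto\mu(\{0\})$ extends to a bounded linear functional on $\mathcal H$. So there is a $g$ with $\int g^2(1+x^2)^{-1}dx<\infty$ and $\mu(\{0\})=\int g\,(\mu*f)$ for all such $\mu$. The function
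$$W(y)=\int g(x)f(x-y)\,dx$$
is continuous. Taking $\mu=\epsilon_0-\epsilon_y$ shows that $W(y)=W(0)-1$ for $|y|\ge r$. After subtracting a constant from $g$, we may assume that $W(0)=1$ and that $W$ vanishes outside $(-r,r)$.

Choose a Schwartz function $\beta$ with $\beta(0)=1$ and $\mathcal F\beta$ supported in $[-1,1]$, and let $\beta_s(y)=e^{isy}\beta(y)$. The norm of $f(\cdot-y)$ in $\mathcal H$ is $O(1+|y|)$, so Fubini's theorem applies and
$$|\mathcal F(W\beta)(s)|=\Big|\int g\,(\beta_s*f)\Big|\le C\|\Phi\,(\mathcal F\beta)(\cdot+s)\|_H\le C|\Phi(s)|.$$
The last step uses the boundedness of $\Phi'/\Phi$. The function $W\beta$ is continuous, nonzero and compactly supported. Thus (2) gives $\Lambda<\infty$, a contradiction. This proves the claim.

Given $B>0$, choose a $\mu$ whose ratio exceeds $B$, and rescale it so that $\|\Phi\mathcal F\mu\|_H=\kappa n^{-1/2}$. It is admissible for large $n$. By Lemma 2(iii), a small $\kappa$ not depending on $B$ ensures $n\chi^2(\mu,G_r)\le1/8$. Lemma 2(ii) with $\eta=1/2$ gives $\liminf\sqrt nR_n(r)\ge\kappa B/8$, and $B$ is arbitrary. □

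**Theorem 4.** *Proof.* Let $B_j$ be the density of a sum of $j$ of the uniform variables, with $B_0=\epsilon_0$. Then $\mathcal FB_j=\phi^j$, where $\phi(t)=\sin(t/2)/(t/2)$. Since $k-1<2r$, there is an even $\beta\in C_c^\infty$ such that $W_0=\beta*B_{k-1}$ is supported in $(-r,r)$ and $W_0(0)=1$.

Suppose first that $k=m$. The bounded function $g(x)=\sum_{j\ge0}\beta'(x-\frac12-j)$ satisfies $g*B_1=\beta$, and hence $g*B_m=W_0$. The average of the $g(X_i)$ is unbiased on $\mathcal D_r$. With the lower bound in the proof of Theorem 3(i), this gives $R_n(r)\asymp n^{-1/2}$.

From now on $k=\lceil2r\rceil<m$ and $L=n^{1/(2m)}$. Fix a smooth even $\xi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$.

*Upper bound.* Define $W$ by
$$(\mathcal FW)(t)=(\mathcal F\beta)(t)\,\phi(t)^{k-1}\Big(1-\sum_{j\ne0}\xi\big(L(t-2\pi j)\big)\Big).$$
For $j\ne0$ and $|t-2\pi j|\le\pi$ we have $|\phi(t)|\asymp|t-2\pi j|/|j|$. As $\mathcal F\beta$ decreases faster than every power, integration gives
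$$\sup|W-W_0|\le CL^{-k},\qquad N(W)\le CL^{m-k}.$$
The risk of $\hat p_W$ is therefore at most $CL^{-k}$.

*Lower bound.* For $v\in(2r-k+1,1)$, the lattice $v-r+\mathbb Z$ meets $(-r,r)$ exactly at the points $v-r+j$, $0\le j\le k-2$. Choose distinct $v_1,\dots,v_k$ in this range such that the lattices $\Gamma_i=v_i-r+\mathbb Z$ differ from $\Gamma_0=\mathbb Z$.

The polynomials $Q_i(y)=\prod_{j=0}^{k-2}(y-v_i+r-j)$ are $k$ translates, by distinct amounts, of a polynomial of degree $k-1$. By Taylor's formula and the Vandermonde determinant, they span the polynomials of degree below $k$. The polynomial $P_0(y)=\prod_{0<|j|<r}(1-y/j)$ has degree below $k$. Hence there are scalar multiples $P_i$ of $Q_i$ with $\sum_{i=0}^kP_i=0$. Put
$$\varphi_i(y)=P_i(y)\xi(y/L),\qquad\nu=\sum_{i=0}^k\sum_{y\in\Gamma_i}\varphi_i(y)\,\epsilon_y.$$
Then $\nu$ is carried by $\{0\}\cup\{|y|\ge r\}$, $\nu(\{0\})=1$ and $\|\nu\|\le CL^k$. Since $\sum_i\varphi_i=0$, Poisson summation shows that $\nu(\mathbb R)$ decreases faster than every power of $L$.

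The function $\phi^m$ has zeros of order $m$ at $2\pi j$, $j\ne0$. By Poisson summation again,
$$\sum_{y\in\Gamma_i}P(y)B_m(x-y)=(P*B_m)(x)$$
for every polynomial $P$ of degree below $m$. Apply this to the Taylor polynomial of $\varphi_i$ at $x$, and use $|\varphi_i^{(m)}|\le CL^{k-1-m}$. It follows that, uniformly in $x$,
$$(\nu*B_m)(x)=\sum_i(\varphi_i*B_m)(x)+O(L^{k-1-m})=O(L^{k-1-m}).$$

For a small constant $\kappa$, the measure $\mu=\kappa L^{-k}(\nu-\nu(\mathbb R)\epsilon_0)$ is admissible. The function $\mu*B_m$ is bounded by $C\kappa L^{-1-m}$ and vanishes for $|x|>L+m/2$. Let $G$ be uniform on $r\le|y|\le2L$. Since $r<m/2$, we have $G*B_m\ge c/L$ on $|x|\le L+m/2$ for large $L$. Thus
$$\chi^2(\mu,G)\le C\kappa^2L^{-2m}=C\kappa^2/n.$$
For small $\kappa$, Lemma 2(ii) gives $R_n(r)\ge cL^{-k}$. □

**Theorem 5.** *Proof.* Fix $\eta\in(0,1)$ and let $T=T_n-2\eta$. For the grid points $\rho_j=j\eta/T$ in $[0,r_0]$, write $W_j=W_{\rho_j,T,\eta}$ and $\Delta_j=\Delta_{\rho_j}(T)$. Let $\tilde p$ be $\min_j(\hat p_{W_j}+\eta\Delta_j)$, truncated to $[0,1]$.

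There are $O(T_n)$ grid points. By (7) and Hoeffding's inequality, the probability that $|\hat p_{W_j}-E\hat p_{W_j}|>\eta\Delta_j$ for some $j$ is at most
$$CT_n\exp\big\{-\tfrac12\eta^2\exp(\tau\eta T_n^{\alpha-1})\big\}=o(e^{-r_0T_n}),$$
uniformly in $F$. Outside this event, (5) gives
$$p\le\tilde p\le p+\delta_F(\rho_j)+(2+2\eta)\Delta_j\quad\text{for all }j.$$
Given $r\le r_0$, take the largest $\rho_j\le r$. Then $\delta_F(\rho_j)\le\delta_F(r)$ and
$$\Delta_j\le2e^{-\rho_jT}\le2e^{\eta(1+2r_0)}e^{-rT_n}.$$
Since $|\tilde p-p|\le1$ always, a sufficiently small $\eta$ gives the result. □

**Theorem 6.** *Proof.* Fix $\eta\in(0,1/2)$ and, for a given $T$, write $q(y)=b(\eta Ty)^2$. The transform of $q$ vanishes outside $[-2\eta T,2\eta T]$.

*Upper bound.* Let $(1+2\eta)T=(1-\eta)T_n$. Take $U$ as in the definition of $\ell$, with $\int|U|\le\ell+\eta$, and put $W(y)=U(Ty)q(y)$. Since $U$ is bounded, both the supremum and the integral of $|W|$ over $|y|\ge r$ are $O(T^{-4})$.

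A density with values in $[0,M]$ differs from $M/2$ by at most $M/2$. The bias of $\hat p_W-(M/2)\int W$ on $\mathcal D_{r,M}$ is therefore at most $M(\ell+\eta)/(2T)+O(T^{-4})$. Moreover, $\mathcal FW$ vanishes for $|t|>(1-\eta)T_n$, so
$$N(W)\le n^{(1-\eta)^\alpha/2+o(1)}=o(\sqrt n/T_n).$$
Letting $\eta\to0$ gives $\limsup T_nR_n(r,M)\le\ell M/2$.

*Lower bound.* By the Hahn–Banach theorem there is a real $h$ with $|h|\le1$ such that $\int hU=\ell\,U(0)$ for every continuous integrable $U$ whose transform vanishes outside $[-1,1]$. Let $(1-2\eta)T=(1+\eta)T_n$ and
$$\mu=\frac{M\ell}{T}\epsilon_0-Mh(Ty)q(y)\,dy.$$
Applying the identity to $U(u)=q(u/T)e^{itu/T}$ shows that $(\mathcal F\mu)(t)=0$ for $|t|\le(1+\eta)T_n$. Both $\mathcal F\mu$ and its derivative are bounded uniformly in large $n$. Hence $\chi^2(\mu,G_r)=o(1/n)$ by Lemma 2(iii). For large $n$, the measures
$$F_\pm=\frac12\epsilon_0+\frac M2q(y)\,dy+\Big(\frac12-\frac M2\int q\Big)G_r\pm\frac\mu2$$
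belong to $\mathcal D_{r,M}$ and dominate $G_r/4$. Lemma 2(i) gives $R_n(r,M)\ge(1-o(1))M\ell/(2T)$, and we let $\eta\to0$. □

**Theorem 7.** *Proof.* We start from the classical formula
$$\frac{\sin(T\sqrt{y^2-r^2})}{\sqrt{y^2-r^2}}=\int_0^TI_0\big(r\sqrt{T^2-t^2}\big)\cos(ty)\,dt.$$
Differentiating in $T$ and integrating against $F$ gives $P_T=\Delta_r(T)\int K_{r,T}\,dF$. By Lemma 3(i), the function $\Delta_r(T)K_{r,T}-1_{\{0\}}$ is bounded in absolute value by $\Delta_r(T)$ on $\{0\}\cup\{|y|\ge r\}$, and by $1$ elsewhere. This proves the bound.

The positive and negative parts of $\mu_T$ in Lemma 3(ii) are distributions in $\mathcal D_r$. Their characteristic functions agree on $[-T,T]$, and their jumps differ by $2\Delta_r(T)$. Every rule therefore errs by at least $\Delta_r(T)$ at one of them. □
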